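\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{claim}{Claim}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathcal A}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}

\title{A Short Proof of the Capacity Formula\\ for Correlated Neural Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The capacity of a neural representation is the number of object manifolds per neuron that a linear readout can classify. Wakhloo, Sussman, and Chung used replicas to express the inverse capacity of correlated manifolds as a mean squared Mahalanobis distance. Here, we prove their formula by adding neurons one at a time. Each step is a calculation in one real variable, and no Gaussian comparison inequality, minimax theorem, or integral geometry is needed. For all shapes, covariances, and margins $\kappa\ge0$, the argument gives the exact mean of the number of neurons needed for separation. The transition is sharp at the predicted capacity if and only if the average over labels is self-averaging. We show that this condition cannot be dropped, and we verify it for covariances with spectrum bounded above and below and for homogeneously correlated spheres.
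\end{abstract}

\emph{Introduction:}
A population of neurons can support only so many linear classifications. Cover \cite{cover} found the limit for points at zero margin, Gardner \cite{gardner} for points at positive margin, and Chung, Lee, and Sompolinsky \cite{cls} for independently oriented manifolds. Wakhloo, Sussman, and Chung \cite{wsc} then allowed arbitrary correlations among the centroids and axes of the manifolds. Their main result is that the correlations enter the capacity only through a change of norm.

The derivation in \cite{wsc} assumes replica symmetry and self-averaging. Cavity calculations for such problems are shorter, but are also heuristic \cite{clark}. Rigorous treatments rely on substantial tools: spin glass methods \cite{st}, Gordon's comparison inequality \cite{gordon,stojnic,toh}, or conic integral geometry \cite{almt,slatton}.

In this Letter, we show that the formula of \cite{wsc} is the first moment of an exact identity, which has an elementary proof. We then determine when the label average in the formula is legitimate, and we recover the duality between correlations and geometry for spheres.

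\medskip
\emph{Problem statement:}
We use the model of \cite{wsc}. Fix a margin $\kappa\ge0$, nonempty compact shapes $\mathcal S^1,\dots,\mathcal S^P\subset\R^K$, and a positive definite covariance tensor $C$. The manifolds are
\[
M^\mu=\Big\{u^\mu_0+\sum_{i=1}^K s_iu^\mu_i:\ s\in\mathcal S^\mu\Big\}\subset\R^N ,
\]
where the $u$ are centered and jointly Gaussian with $\E\,u^\mu_{i,l}u^\nu_{j,l'}=\delta_{l,l'}C^{\mu,i}_{\nu,j}/N$. The labels $y^\mu$ are independent uniform signs, independent of $u$. The manifolds are \emph{separable} if some $w$ with $|w|^2=N$ has $y^\mu\langle w,x\rangle\ge\kappa$ for all $\mu$ and all $x\in M^\mu$. Throughout, $|\cdot|$ is the Euclidean norm.

For $V\in\R^{P\times(K+1)}$, put
\begin{gather*}
m(V)=\min_\mu\Big(V^\mu_0+\min_{s\in\mathcal S^\mu}\sum_{i>0}V^\mu_is_i\Big),
\qquad \A=\{V:m(V)\ge\kappa\},\\
\|V\|^2_{y,C}=\sum_{\mu,\nu,i,j}y^\mu y^\nu (C^{-1})^{\mu,i}_{\nu,j}V^\mu_iV^\nu_j .
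\end{gather*}
Given $y$, let $T$ be centered Gaussian with covariance $y^\mu y^\nu C^{\mu,i}_{\nu,j}$. The result of \cite{wsc} is that, for large $P$, separability is lost at the load $P/N=\alpha_{cor}(\kappa)$, where
\begin{equation}
\frac1{\alpha_{cor}(\kappa)}=\frac1P\,\E_y\Delta_y,\qquad
\Delta_y=\E_TD^2,\qquad D=\min_{V\in\A}\|V-T\|_{y,C}.
\label{eq:cap}
\end{equation}

\emph{Exact theory for correlated manifolds:}
We hold $P$ fixed and vary the number of neurons, which we index from $0$. Given $y$, the signed activities $(T_l)^\mu_i=\sqrt N\,y^\mu u^\mu_{i,l}$ of the neurons are independent copies of $T$. Their law does not involve $N$, so a single sequence $T_0,T_1,\dots$ serves for all $N$. Separability with $N$ neurons means that some nonzero $w\in\R^N$ satisfies
\begin{equation}
m\Big(\sum_l w_lT_l\Big)\ge\kappa|w| .
\label{eq:sol}
\end{equation}
We call such a $w$ a \emph{solution}. Since a solution can be padded with zeros, there is a random threshold $N_*\ge1$ such that the manifolds are separable exactly when $N\ge N_*$.

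We find that, for every labeling, $D^2$ is a chi-squared variable with a random number of degrees of freedom:
\begin{equation}
D^2\ \overset{d}{=}\ \chi^2_{N_*-B},
\label{eq:law}
\end{equation}
where $B$ is an independent fair coin with values in $\{0,1\}$, and $\chi^2_0=0$. Roughly, $D$ is the distance by which a single neuron fails to solve the task, and each further neuron removes one degree of freedom from it. The complete proof is Section 1 of the Supplementary Material (SM). Two moments of Eq.~\eqref{eq:law} give
\begin{equation}
\E N_*=\frac{P}{\alpha_{cor}(\kappa)}+\frac12,\qquad \Var[N_*\mid y]\le2\Delta_y .
\label{eq:moments}
\end{equation}

Thus Eq.~\eqref{eq:cap} gives the mean threshold at every size and for every $C$. It is the location of a sharp transition if and only if the threshold is self-averaging, which by the variance bound amounts to
\begin{equation}
\Delta_y/\E_y\Delta_y\to1\quad\text{in probability.}
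\label{eq:sa}
\end{equation}
This is the counterpart of the self-averaging that \cite{wsc} assumes for the free energy. Some such assumption is unavoidable: for a completely unrestricted $C$, one pair of nearly identical points can destroy the sharp transition. We give this example in SM Section 2, where we also prove Eq.~\eqref{eq:sa} whenever $K$ is fixed and the eigenvalues of $C$ stay bounded away from $0$ and $\infty$.

\medskip
\emph{Comparison with other derivations:}
The shortest earlier rigorous route we know that allows $\kappa>0$ is Stojnic's argument for points \cite{stojnic}, which can be adapted to manifolds with fixed labels through the convex Gaussian min-max theorem \cite{toh}. It has four parts: Gordon's inequality \cite{gordon}, a minimax exchange that lets the inequality be used in the opposite direction, the solution of an auxiliary optimization problem, and Gaussian concentration. Our proof replaces the first three by computing the total variation of a function with one peak. Because the result is an equality, both sides of the transition follow together.

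At $\kappa=0$, the set $\A$ is a cone, and Eq.~\eqref{eq:law} is known: it follows from the conic Steiner and Crofton formulas \cite{almt,mt,gkz}. For independent points, it is Cover's result that $N_*-1$ is binomial with parameters $P-1$ and $\frac12$. Also at zero margin, Chou \emph{et al.}\ \cite{chou} linked the capacity formula to a critical number of neurons in finite data, and Slatton, Chou, and Chung \cite{slatton} treat regression in this way using the kinematic formula of \cite{almt}. We have not found Eq.~\eqref{eq:law} in the literature for $\kappa>0$.

Several devices in the proof are borrowed. Adding one neuron is in the spirit of the cavity method \cite{clark}. Computing a mean total variation from the joint law of a process and its derivative is Rice's method \cite{rice}, and we find that law with the rotation of Maurey and Pisier \cite{pisier}. Deducing concentration of the degrees of freedom from a chi-squared mixture follows McCoy and Tropp \cite{mt}; see also \cite{gnp}.

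\medskip
\emph{The case of spheres:}
The main example in \cite{wsc} has $M^\mu=\{r_0u^\mu_0+r\sum_{i>0}s_iu^\mu_i:|s|\le1\}$ with $r_0,r>0$. The tensor $C$ has unit diagonal. Its entries are $\psi$ between distinct centroids, $\lambda$ between corresponding axes of distinct spheres, and zero otherwise, with $0\le\psi,\lambda<1$. Its largest eigenvalues grow with $P$, so we check Eq.~\eqref{eq:sa} directly in SM Section 3. With $\xi$ standard Gaussian in $\R^{K+1}$, the result is
\begin{equation}
\frac1{\alpha_{cor}(\kappa)}\to\E\dist(\xi,\mathcal B)^2,\qquad
\mathcal B=\big\{v:\ r_0\sqrt{1-\psi}\;v_0-r\sqrt{1-\lambda}\;|v_{>0}|\ge\kappa\big\}.
\label{eq:spheres}
\end{equation}
This proves the duality found in \cite{wsc}: the correlations only rescale $r_0$ by $\sqrt{1-\psi}$ and $r$ by $\sqrt{1-\lambda}$. We neither use nor assert the self-consistent equations by which \cite{wsc} evaluates this limit.

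\medskip
\emph{Discussion:}
The capacity formula rests on two properties of the model. The solutions form a convex cone, and the joint law of two neurons is unchanged by rotating one into the other. The shapes and correlations affect neither property, which explains why a single formula covers them all. Negative margins break the first and non-Gaussian activities break the second. It would be interesting to know whether an inequality or an approximation survives from Eq.~\eqref{eq:law} in those cases.

\clearpage
\begin{center}\Large Supplementary Material\end{center}

\section{Capacity for Arbitrary Shapes and Correlations}

We use three textbook facts. The boundary of a convex set has Lebesgue measure zero. For a nonempty convex set $Q$, the function $f=\dist(\cdot,Q)^2$ is $C^1$, with $\|\nabla f\|=2\sqrt f$. Finally, a standard Gaussian vector $T$ satisfies the Poincar\'e inequality $\Var f(T)\le\E\|\nabla f(T)\|^2$ \cite{blm}.

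\begin{claim}\label{claim:main}
Let the shapes, the positive definite tensor $C$, and the margin $\kappa\ge0$ be arbitrary.
\begin{enumerate}
\item[(i)] For every labeling $y$, Eq.~\eqref{eq:law} holds, $\E[N_*\mid y]=\Delta_y+\frac12$, and $\Var[N_*\mid y]\le2\Delta_y$.
\item[(ii)] Let $P\to\infty$ with $\alpha_{cor}=O(1)$, where $K$, the shapes, and $C$ may depend on $P$. If Eq.~\eqref{eq:sa} holds, then for every $\varepsilon\in(0,1)$ the probability of separability tends to $1$ when $P/N\le(1-\varepsilon)\alpha_{cor}$, and to $0$ when $P/N\ge(1+\varepsilon)\alpha_{cor}$. Conversely, this conclusion implies Eq.~\eqref{eq:sa}.
\end{enumerate}
\end{claim}

\begin{proof}
Fix $y$, and measure distances with $\|\cdot\|_{y,C}$. In this Euclidean structure, the $T_l$ are independent standard Gaussian vectors. The function $m$ is continuous, concave, and positively homogeneous. It satisfies $m(V+te)=m(V)+t$, where each row of $e$ is $(1,0,\dots,0)$. Define
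\[
Q_n=\Big\{V:\ m\Big(V+\sum_{l=1}^nw_lT_l\Big)\ge\kappa\sqrt{1+|w|^2}\ \text{ for some }w\in\R^n\Big\},
\qquad D_n=\dist(T_0,Q_n).
\]
The sets $\A=Q_0\subset Q_1\subset\cdots$ are convex and independent of $T_0$, and $D_0$ has the law of $D$. Let $\tau$ be the first $n$ with $D_n=0$.

\smallskip
\emph{Step 1: $D^2$ has the law of $\chi^2_\tau$.}
By homogeneity, $V\in\sqrt{1+b^2}\,Q_n$ if and only if
\[
m\Big(V+\sum_{l=1}^nw_lT_l\Big)\ge\kappa\sqrt{1+b^2+|w|^2}\quad\text{for some }w\in\R^n .
\]
The left side is concave and the right side is convex, so these pairs $(V,b)$ form a convex set. Taking $b=w_{n+1}$ also shows that
\[
D_{n+1}=\inf_{b\in\R}\dist\big(T_0+bT_{n+1},\sqrt{1+b^2}\,Q_n\big).
\]
For $a>0$, put $z=(1+2a)^{-1/2}$ and $\ell_n=\E[e^{-aD_n^2};D_n>0]$. Lemma~\ref{lemma:step} below, applied conditionally on $T_1,\dots,T_n$, gives $\PP(D_{n+1}=0)+\ell_{n+1}=\PP(D_n=0)+\ell_n/z$. That is,
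\[
\ell_n=z\,\PP(\tau=n+1)+z\,\ell_{n+1}.
\]
Since $z^n\ell_n\to0$, iterating yields
\[
\E e^{-aD^2}=\PP(\tau=0)+\ell_0=\sum_{n\ge0}(1+2a)^{-n/2}\,\PP(\tau=n).
\]
Letting $a\to0$ shows that $\tau$ is almost surely finite. The right side is then the Laplace transform of $\chi^2_\tau$.

\smallskip
\emph{Step 2: $\tau$ has the law of $N_*-B$.}
Let $\Omega_\pm$ be the event that there is a solution $(w_0,\dots,w_n)$ with $\pm w_0>0$. These events are equally likely, and $\Omega_+=\{T_0\in Q_n\}$. Almost surely $T_0$ avoids the boundary of $Q_n$, so up to null sets
\[
\Omega_+=\{\tau\le n\}=\{T_0\in\operatorname{int}Q_n\}.
\]
On the last event, $T_0-te\in Q_n$ for some $t>0$. This gives a \emph{strict} solution with $w_0=1$, meaning one with strict inequality in Eq.~\eqref{eq:sol}. Every solution has a nonzero entry, and we may permute the neurons and change their signs. So, almost surely, any finite set of neurons that has a solution has a strict one.

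Strict solutions survive small perturbations. Hence, up to null sets, $\Omega_+\cup\Omega_-$ is the event that neurons $0,\dots,n$ have a solution. Likewise, $\Omega_+\cap\Omega_-$ is the event that neurons $1,\dots,n$ have one. Indeed, a strict solution with $w_0=0$ can be perturbed to either sign of $w_0$, while strict solutions with $w_0=1$ and $w_0=-1$ have a sum that is strict, and therefore nonzero. Inclusion--exclusion now gives
\[
2\,\PP(\tau\le n)=\PP(N_*\le n+1)+\PP(N_*\le n)=2\,\PP(N_*-B\le n),
\]
which proves Eq.~\eqref{eq:law}.

\smallskip
\emph{Step 3: moments.}
Since $\chi^2_n$ has mean $n$ and variance $2n$, Eq.~\eqref{eq:law} gives $\Delta_y=\E[N_*\mid y]-\frac12$ and
\[
2\Delta_y+\Var[N_*\mid y]+\tfrac14=\Var_TD^2\le4\Delta_y ,
\]
by the Poincar\'e inequality. This proves (i).

For (ii), let $\bar\Delta=\E_y\Delta_y=P/\alpha_{cor}$, which tends to infinity. By (i), $\E(N_*-\Delta_y-\frac12)^2\le2\bar\Delta$, so $(N_*-\Delta_y)/\bar\Delta\to0$ in probability. The stated transition says exactly that $N_*/\bar\Delta\to1$ in probability. It is therefore equivalent to Eq.~\eqref{eq:sa}.
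\end{proof}

\begin{lemma}\label{lemma:step}
Let $Q$ be a nonempty subset of a Euclidean space such that $\{(V,b):V\in\sqrt{1+b^2}\,Q\}$ is convex. For independent standard Gaussian vectors $T,T'$, put
\[
h(b)=\dist\big(T+bT',\sqrt{1+b^2}\,Q\big),\qquad D=h(0),\qquad D'=\inf_{b\in\R}h(b).
\]
Then, for every $a>0$,
\[
\E e^{-aD'^2}=\PP(D=0)+\sqrt{1+2a}\;\E\big[e^{-aD^2};D>0\big].
\]
\end{lemma}

\begin{proof}
The set $Q$ is convex, being the slice $b=0$. Let $f=\dist(\cdot,Q)^2$, and rotate:
\[
X_b=\frac{T+bT'}{\sqrt{1+b^2}},\qquad Y_b=\frac{T'-bT}{\sqrt{1+b^2}},\qquad \frac{dX_b}{db}=\frac{Y_b}{1+b^2}.
\]
Then $h^2=(1+b^2)f(X_b)$ is $C^1$, with derivative $2bf(X_b)+\langle\nabla f(X_b),Y_b\rangle$. For fixed $b$, the vectors $X_b,Y_b$ are independent standard Gaussians, and $\|\nabla f\|=2\sqrt f$. Therefore
\begin{equation}
\big(h^2(b),\,(h^2)'(b)\big)\ \overset d=\ \big((1+b^2)D^2,\ 2D(bD+\xi)\big),
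\label{eq:onepoint}
\end{equation}
where $\xi\sim\mathcal N(0,1)$ is independent of $D$.

The function $h$ is convex, because it is the infimum over $V$ of $\|T+bT'-V\|$ on a convex set of pairs $(V,b)$. So $F=e^{-ah^2}$ first rises and then falls, with either phase possibly absent, and
\begin{equation}
2e^{-aD'^2}=2\sup F=F(-\infty)+F(\infty)+\int_\R|F'(b)|\,db .
\label{eq:tv}
\end{equation}
By Eq.~\eqref{eq:onepoint} and bounded convergence, $\E F(\pm\infty)=\PP(D=0)$. By Eq.~\eqref{eq:onepoint}, Tonelli's theorem, and the substitution $t=bD$,
\begin{align*}
\E\int_\R|F'|\,db&=\E\int_\R2aD\,|bD+\xi|\,e^{-a(1+b^2)D^2}\,db\\
&=\E\big[e^{-aD^2};D>0\big]\cdot2a\int_\R e^{-at^2}\,\E|t+\xi|\,dt .
\end{align*}
The last integral is $\sqrt{\pi/a}$ times the mean absolute value of a centered Gaussian of variance $1+\frac1{2a}$. It thus equals $\sqrt{1+2a}/a$. Taking expectations in Eq.~\eqref{eq:tv} finishes the proof.
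\end{proof}

\section{The Average over Labels}

The proof of the capacity formula under self-averaging is now complete. This section and the next examine that assumption, which \cite{wsc} makes without proof.

It cannot be omitted. Take $K=0$ and $\kappa=1$, and let $C$ be the identity except that the first two points have correlation $1-1/P$. Each other point contributes $\gamma=\E(1-\xi)_+^2$ to $\Delta_y$, where $\xi\sim\mathcal N(0,1)$. For the pair, the point of the quadrant $\{V^1,V^2\ge1\}$ nearest the origin is $(1,1)$, by symmetry and convexity. Its squared norm is $2/[1+y^1y^2(1-1/P)]$. Moving the origin to $(T^1,T^2)$ changes the distance by at most a $\chi_2$ variable. So $\Delta_y/P$ tends to $\gamma$ if $y^1=y^2$, and to $\gamma+2$ otherwise. Eq.~\eqref{eq:cap} gives $\alpha_{cor}\to1/(\gamma+1)$. Yet by Claim~\ref{claim:main}(i), the probability of separability tends to $\frac12$ at every load strictly between $1/(\gamma+2)$ and $1/\gamma$.

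For the positive result, we use two standard concentration bounds \cite{blm,talagrand}. Let $\Phi$ be a $\Lambda$-Lipschitz function of a standard Gaussian vector, or a convex $\Lambda$-Lipschitz function on $[-1,1]^P$ evaluated at independent signs. Then $\PP(|\Phi-\E\Phi|>t)\le c_0\exp[-t^2/(c_0\Lambda^2)]$, where $c_0$ is universal.

\begin{claim}
Fix $K$, $\kappa\ge0$, and $c\in(0,1]$, and suppose that the eigenvalues of $C$ lie in $[c,1/c]$. Then, for arbitrary shapes, $\alpha_{cor}=O(1)$ and Eq.~\eqref{eq:sa} holds.
\end{claim}

\begin{proof}
Write $\A=\prod_\mu\A^\mu$ as a product over rows. Each $\A^\mu$ is closed and convex, contains $\kappa e^\mu$, and lies in a half-space bounded by a hyperplane through the origin. The last property gives $\Delta_y\ge c^2P/2$, so $\alpha_{cor}=O(1)$. Substituting $X^\mu=y^\mu V^\mu$, we have
\begin{equation}
D=\min\big\{|C^{-1/2}X-g|:\ X^\mu\in y^\mu\A^\mu\big\}\le|g|+\kappa\sqrt{P/c},
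\label{eq:white}
\end{equation}
where $g$ is standard Gaussian and independent of $y$. We will show that $D$ concentrates when the rows of $X$ are bounded, and that a few large rows cannot lower it appreciably. Constants below depend only on $K,\kappa,c$.

For $R\ge\max(1,\kappa)$, let $\A^\mu_R=\{v\in\A^\mu:|v|\le R\}$, and define
\[
\Psi_R(Z)=\min\big\{|C^{-1/2}(X+Z)-g|:\ X^\mu\in y^\mu\A^\mu_R\big\}.
\]
The mean $\E\Psi_R(Z)$ is convex in $Z$. It is also even, by the symmetry $(g,y)\mapsto(-g,-y)$. Hence it is at least $\bar\Psi_R\equiv\E\Psi_R(0)$, which is nonincreasing in $R$.

Extend $\Psi_R(Z)$ to $y\in[-1,1]^P$ by using the constraint $X^\mu\in\frac{1+y^\mu}2\A^\mu_R-\frac{1-y^\mu}2\A^\mu_R$. This constraint is jointly convex in $(X,y)$, and changing $y$ to $y'$ requires moving $X$ by at most $R|y-y'|$. So $\Psi_R(Z)$ is convex and $(R/\sqrt c)$-Lipschitz in $y$. It is $1$-Lipschitz in $g$. Applying concentration first in $g$, and then in $y$ to $\E_g\Psi_R(Z)$, gives
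\begin{equation}
\PP\big(|\Psi_R(Z)-\E\Psi_R(Z)|>\varepsilon\sqrt P\big)\le c_1\exp\big[-\varepsilon^2P/(c_1R^2)\big].
\label{eq:conc}
\end{equation}

Now let $X$ be the minimizer in Eq.~\eqref{eq:white}. Since $|X|\le(D+|g|)/\sqrt c$, we have $|X|^2\le c_2P$ with probability tending to $1$. Fix $\varepsilon\in(0,1)$, and set $J=\lceil\varepsilon^{-2}\rceil$ and $R_j=(\log P)^j$. For $1\le j\le J$, let $\mathcal Z_j$ be the set of integer matrices with norm at most $2\sqrt{c_2P}$ and at most $c_2P/R_{j+1}^2$ nonzero rows. Then
\[
\log|\mathcal Z_j|=O\big(P\log P/R_{j+1}^2\big)=o\big(P/R_j^2\big).
\]
By Eq.~\eqref{eq:conc} and a union bound, with probability tending to $1$,
\begin{equation}
\Psi_{R_J}(0)\le\bar\Psi_{R_J}+\varepsilon\sqrt P,\qquad
\Psi_{R_j}(Z)\ge\bar\Psi_{R_J}-\varepsilon\sqrt P\quad\text{for all }j\le J,\ Z\in\mathcal Z_j .
\label{eq:union}
\end{equation}

Work on these events. For some $j\le J$, the rows with $R_j<|X^\mu|\le R_{j+1}$ have total squared norm at most $c_2\varepsilon^2P$. Form $X'$ from $X$ by replacing each row of norm greater than $R_j$ with $y^\mu\kappa e^\mu$, so that $|X^\mu-X'^\mu|\le2|X^\mu|$. Form $Z$ from $X-X'$ by keeping only the rows with $|X^\mu|>R_{j+1}$ and rounding their entries toward zero. Then $Z\in\mathcal Z_j$, and
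\[
|X-X'-Z|\le2\varepsilon\sqrt{c_2P}+\sqrt{(K+1)c_2P}\big/R_{j+1}=O(\varepsilon\sqrt P)
\]
for large $P$. Since $X'$ is admissible for $\Psi_{R_j}$, it follows that
\[
\Psi_{R_j}(Z)-O(\varepsilon\sqrt P)\le D\le\Psi_{R_J}(0).
\]
By Eq.~\eqref{eq:union}, $D$ is within $O(\varepsilon\sqrt P)$ of the deterministic number $\bar\Psi_{R_J}$ with probability tending to $1$. Here $\varepsilon$ is arbitrary, and $\E D^4=O(P^2)$ by Eq.~\eqref{eq:white}. Therefore $\E_y|\Delta_y-\E_y\Delta_y|\le\E|D^2-\E D^2|=o(P)$, which gives Eq.~\eqref{eq:sa}.
\end{proof}

\section{Capacity for Spheres with Homogeneous Correlations}

\begin{claim}
For the spheres of the main text, with $K,\kappa,r,r_0,\psi,\lambda$ fixed and $P\to\infty$, Eqs.~\eqref{eq:sa} and \eqref{eq:spheres} hold.
\end{claim}

\begin{proof}
Absorb $r_0$ and $r$ into $C$. Then $C=LL^{\top}$, where $L$ maps $(v,\theta)\in\R^{P\times(K+1)}\times\R^{K+1}$ to the matrix with rows $\Sigma(v^\mu-\Gamma\theta)$, and
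\[
\Sigma=\operatorname{diag}\big(r_0\sqrt{1-\psi},\ r\sqrt{1-\lambda}\,I_K\big),\qquad
\Gamma=\operatorname{diag}\Big(\sqrt{\tfrac{\psi}{1-\psi}},\ \sqrt{\tfrac{\lambda}{1-\lambda}}\,I_K\Big).
\]
The matrix with rows $y^\mu T^\mu$ can be written as $L(g,\eta)$, with $(g,\eta)$ standard Gaussian and independent of $y$. Since $|C^{-1/2}X|$ is the least norm of a preimage of $X$ under $L$,
\[
D^2=\min_\theta\big\{|\theta-\eta|^2+Pf_P(\Gamma\theta)\big\},\qquad
f_P(b)=\frac1P\sum_\mu\dist(g^\mu-b,\ y^\mu\mathcal B)^2 .
\]
In particular,
\[
\inf_bf_P(b)\le D^2/P\le f_P(0)+|\eta|^2/P .
\]
By the law of large numbers on a countable dense set, the convex functions $f_P$ almost surely converge to their mean $f$, uniformly on compact sets. The function $f$ is convex and even. It tends to infinity with $|b|$, because $\mathcal B$ lies in a closed convex cone that contains no line. Hence $\inf f_P\to\min f=f(0)$, and both bounds on $D^2/P$ tend to $f(0)=\E\dist(\xi,\mathcal B)^2>0$. The upper bound is bounded in $L^2$, so $D^2/P\to f(0)$ in $L^1$. Averaging over $(g,\eta)$ gives $\Delta_y/P\to f(0)$ in $L^1$, which proves both statements.
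\end{proof}

\end{document}
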